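# Minimax Rates, up to Logarithms, for Functional Linear Regression with Partly Corrupted Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study functional linear regression when an adversary overwrites the $i$th predictor curve on an unknown set of length $l_i$ and also changes a fraction $\epsilon_0$ of the responses. The slope lies in a known Sobolev ball of order $r>1/2$. The curves are fully observed and sub-Gaussian, with an unknown covariance of known Sobolev order $s>1/2$. The errors are symmetric and need have no moments. For every pattern of lengths, the minimax prediction error is, up to logarithmic factors,
$$n^{-(2r+2s)/(2r+2s+1)}+\epsilon_0^2+J^{-2r-2s},\qquad\text{where}\quad \frac1n\sum_{i=1}^n\min(1,Jl_i)^{s+1/2}=J^{-r-s}.$$
Thus the uncontaminated rate can survive the corruption of every curve. One estimator attains the bound without knowing the pattern. When the average length or the largest length is what is bounded, it suffices to repair the curves by local $L_1$ fits and apply a convex M-estimator. We also obtain the rate for estimating the slope, and show that adaptation to both $r$ and the contamination is impossible.

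*Key words and phrases:* Cellwise outliers, functional linear regression, leverage point, minimax rate, outlier-resistant loss function, reproducing kernel Hilbert space.

## 1 Introduction

Curves are now routinely used to predict scalar outcomes, most often through the functional linear model
$$Y=\int_0^1X(t)\beta_0(t)\,dt+e. \tag{1}$$
Here $X$ is a centered random function, $\beta_0$ is the slope function and $e$ is an error independent of $X$. The theory for uncontaminated data is well developed; see Hall and Horowitz (2007), Crambes et al. (2009) and Yuan and Cai (2010). If $\beta_0$ has smoothness $r$ and the covariance eigenvalues of $X$ decay like $k^{-2s}$, then, when the two are suitably aligned, the optimal prediction error is of order $n^{-(2r+2s)/(2r+2s+1)}$.

Robust methods for (1) were proposed by Gervini (2012) and Maronna and Yohai (2013). Shin and Lee (2016) supplied an asymptotic theory in a reproducing kernel Hilbert space (RKHS). They showed that penalized M-estimators, such as
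$$\min_{\alpha,\beta}\Big[\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-\alpha-\int x_i\beta}{\hat\sigma}\Big)+\lambda\int(\beta'')^2\Big] \tag{2}$$
with an outlier-resistant loss $\rho$, attain the least squares rate. Further rates were obtained by Boente et al. (2020), Kalogridis and Van Aelst (2023) and Peng et al. (2024). These theorems concern samples that follow the regression model, possibly with heavy-tailed errors. They do not say how accurately $\beta_0$ can be estimated when the curves themselves are wrong.

A curve is often wrong only for a while, as when a sensor saturates or an artifact occurs. Hubert et al. (2015) call such curves isolated outliers. They may make up the whole sample, and then no choice of loss protects (2). To see this, take any constant $c\ne0$ and any interval, however short. Add to each $x_i$ a multiple of the indicator of that interval, so that $y_i=c\int x_i$. Then $(\alpha,\beta)=(0,c)$ minimizes (2) for every $\hat\sigma>0$, every $\lambda$ and every loss with $\rho\ge\rho(0)$.

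Our goal is to find what any method can achieve with such data. Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. An adversary inspects them and reports integrable curves $\tilde x_i$ and responses $\tilde y_i$. Let $l_i$ be the Lebesgue measure of $\{t:\tilde x_i(t)\neq x_i(t)\}$, and let $\epsilon_0$ be the fraction of responses changed. Nothing is assumed about the shape of these sets or the values reported on them. We show that, at resolution $j\geq 1$, the curves behave like a sample in which a fraction
$$\epsilon(j)=\frac1n\sum_{i=1}^n\min(1,jl_i)^{s+1/2} \tag{3}$$
of the observations are gross outliers. The slope can carry a signal of size $j^{-r-s}$ at that resolution. Under the assumptions of Section 3, the minimax rate is determined, up to logarithms, by the resolution at which these two quantities meet. The exponent $s$ therefore enters on its own, and not only through $r+s$.

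The closest minimax results treat each observation as either clean or arbitrary. In regression with a fraction $\epsilon$ of arbitrary pairs, the squared error typically increases by $\epsilon^2$ (Gao, 2020); see Li and Neykov (2026) for a recent general treatment. Corrupted responses are studied by Chinot (2020) and Diakonikolas et al. (2026). These bounds are empty when all curves are affected. For vectors, cellwise contamination goes back to Alqallaf et al. (2009), and Centofanti et al. (2026) give a recent regression method. Liu et al. (2021) study mean estimation under coordinate-level corruption, and use linear structure to repair the data before estimating. Nietert et al. (2024) combine gross outliers with perturbations that are small in Wasserstein distance. In our problem the perturbations are unbounded, and the part of them that cannot be removed has to be derived from the roughness of $X$. To our knowledge, minimax rates for regression on partly corrupted curves have not been obtained before.

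Section 2 introduces the repair step and two estimators. Section 3 gives their asymptotic properties and the lower bounds. Section 4 works out the rates for specific contamination schemes. All proofs are in Section 5.

## 2 Robust Estimation with Corrupted Curves

Fix $r,s>1/2$ and put
$$a=r+s,\qquad L=\log n,\qquad N=n^{1/(2a+1)}.$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2[0,1]$.

We use the orthonormal wavelet basis $\{\varphi_{mk}\}$ of Cohen et al. (1993), with the scaling functions counted as the lowest level. For an integer $P>r+2s$ it can be chosen with the following properties (Giné and Nickl, 2016, Section 4.3).

- Level $m\geq0$ contains of order $2^m$ functions. They are supported on intervals $I_{mk}$ whose lengths are of order $2^{-m}$ and whose overlap is bounded.
- For $0\le p\le P$, $\|\varphi_{mk}^{(p)}\|_\infty\le C2^{m(p+1/2)}$.
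- With $v_{mk}=\langle v,\varphi_{mk}\rangle$, let $\|v\|_t^2=\sum_{m,k}2^{2mt}v_{mk}^2$ for real $t$. For $0\le t\le r+2s$ this norm is equivalent to that of the Sobolev space $W_2^t[0,1]$.

The slope is assumed to lie in the ball $\mathcal B=\{b:\|b\|_r\le1\}$ of the RKHS $W_2^r[0,1]$. Any other known radius only changes constants. We also use the norms
$$\|v\|_{(j)}^2=\|v\|_{-s}^2+j^{-2a}\|v\|_r^2=\sum_{m,k}2^{-2ms}\{1+(2^m/j)^{2a}\}v_{mk}^2 .$$

We first repair each curve. Let $M$ be the smallest integer with $2^{M(s-1/2)}\ge n^3$, and let
$$\mathcal C=\Big\{g=\sum_{m\le M}\sum_kg_{mk}\varphi_{mk}:\ |g_{mk}|\le L2^{-ms}\Big\}.$$
Given a reported curve $\tilde x$ and an index $(m,k)$ with $m\le M$, solve
$$\min_{g\in\mathcal C}\int_{I_{mk}}|\tilde x(t)-g(t)|\,dt, \tag{4}$$
and let $\hat x_{mk}$ be the $(m,k)$th coefficient of a solution. The repaired curve is $\hat x=\sum_{m\le M}\sum_k\hat x_{mk}\varphi_{mk}$. Each problem (4) is convex, with polynomially many variables in $n$.

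That $L_1$ fitting resists noise on small sets is Logan's phenomenon (Donoho and Logan, 1992). Hohage and Werner (2014) quantified it for smooth functions through an interpolation inequality, and we use the same idea. Fitting separately on each $I_{mk}$ keeps the repair error local, which is needed for Theorem 3.

Let $x^M$ be the wavelet expansion of $x$ truncated at level $M$. Call $x$ *regular* if $x^M\in\mathcal C$ and $\|x-x^M\|_\infty\le n^{-2}$. Put $\omega(u)=\min(u^{s+1/2},u^{1/2})$.

**Proposition 1** *Suppose that $x$ is regular and that $\tilde x$ differs from $x$ on a set of measure $l$. Then, for $1\le j\le N$ and every $v\in W_2^r[0,1]$,*
$$|\langle\hat x-x,v\rangle|\le C\{L\,\omega(jl)+n^{-1}\}\,\|v\|_{(j)}. \tag{5}$$

We now define the estimators. We use the logistic loss $\rho(u)=2\log\cosh(u/2)$, which is one of those considered by Shin and Lee (2016). Its derivative is $\psi(u)=\tanh(u/2)$.

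The first estimator compares candidate slopes in pairs. For distinct $b,b'\in\mathcal B$, let
$$T(b,b')=\frac1n\sum_{i=1}^n\psi\Big(\tilde y_i-\Big\langle\hat x_i,\frac{b+b'}2\Big\rangle\Big)\,\psi\Big(\frac{\langle\hat x_i,b'-b\rangle}{\|b'-b\|_{-s}}\Big). \tag{6}$$
Note that $T(b',b)=-T(b,b')$. Let $\mathcal A\subset\mathcal B$ be a finite $n^{-1}$-net of $\mathcal B$ in the norm $\|\cdot\|_{-s}$. Define
$$D(b)=\max\{\|b'-b\|_{-s}:\ b'\in\mathcal A\setminus\{b\},\ T(b,b')\ge0\},\qquad \hat\beta=\arg\min_{b\in\mathcal A}D(b),$$
where an empty maximum is zero. The selection rule is that of Birgé (2006), and (6) is a smooth relative of regression depth (Rousseeuw and Hubert, 1999). We do not claim that $\hat\beta$ can be computed efficiently.

The second estimator solves the convex problem
$$\check\beta=\arg\min_{b\in\mathcal B}\frac1n\sum_{i=1}^n\rho(\tilde y_i-\langle\hat x_i,b\rangle). \tag{7}$$
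By Lagrange duality, it is a penalized M-estimator of the type (2), computed from the repaired curves with penalty $\lambda\|b\|_r^2$ and a data-dependent $\lambda\ge0$. Neither estimator uses the lengths $l_i$, the fraction $\epsilon_0$ or the covariance of $X$.

## 3 Asymptotic Properties

Let $\Gamma$ be the covariance operator of $X$, and let $\|v\|_\Gamma^2=E\langle X,v\rangle^2$. The prediction error of an estimator $\tilde\beta$ on a new, clean curve is $\|\tilde\beta-\beta_0\|_\Gamma^2$. We make the following assumptions, for a constant $K\ge2$.

(A1) The error $e$ is independent of $X$, is symmetric about zero, and satisfies $P(|e|\le K)\ge1/K$.

(A2) $EX=0$, and $K^{-1}\|v\|_{-s}\le\|v\|_\Gamma\le K\|v\|_{-s}$ for all $v\in\mathcal L_2$.

(A3) $E\exp\{\langle X,v\rangle^2/(K^2\|v\|_\Gamma^2)\}\le2$ for all nonzero $v\in\mathcal L_2$.

(A4) Every infinitely differentiable $h$ supported in $[1/4,3/4]$ equals $\Gamma b$ for some $b$ with $\|b\|_r\le K\|h\|_{r+2s}$.

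The assumption (A1) requires neither moments nor a density. The assumption (A2) says that the RKHS of $\Gamma$ is $W_2^s[0,1]$, as it is for Matérn processes. It implies the usual eigenvalue decay $k^{-2s}$, and also ties $\Gamma$ to the time axis, which eigenvalues alone cannot do. The assumption (A3) is a sub-Gaussian version of the usual kurtosis condition.

The assumption (A4) is used only for lower bounds. It holds when $\Gamma$ satisfies (A2) and is diagonal in the wavelet basis. It also holds for the Ornstein–Uhlenbeck covariance $e^{-|t-u|}$, with $s=1$ and $b=(h-h'')/2$.

A *budget* is a list $l_1,\dots,l_n\in[0,1]$ together with a number $\epsilon_0\in[0,1]$. An adversary respects the budget if it changes at most $n\epsilon_0$ responses and the lengths that it uses are, after some permutation, at most $l_1,\dots,l_n$. The function (3) is continuous, nondecreasing and at most one. Hence, unless all $l_i$ vanish, there is a unique $J\ge1$ with
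$$\epsilon(J)=J^{-a}.$$
If they all vanish, set $J=\infty$. Define
$$R_n=n^{-a/(2a+1)}+\epsilon_0+J^{-a}. \tag{8}$$
Throughout, $c$, $C$ and $n_0$ depend only on $r$, $s$, $K$, the basis and, where it appears, the probability level $\eta$.

**Theorem 1** *Assume (A1)–(A3) and $\beta_0\in\mathcal B$. Let $\eta>0$, $n\ge n_0$ and $1\le j\le N$. With probability at least $1-\eta$, simultaneously for all corruptions of the sample,*
$$\|\hat\beta-\beta_0\|_\Gamma\le C\Big[j^{-a}+\epsilon_0+\frac1n\sum_{i=1}^n\min\{1,L(jl_i)^{s+1/2}\}\Big], \tag{9}$$
*where $l_i$ and $\epsilon_0$ are the values actually used. Consequently, uniformly over budgets and over adversaries respecting them,*
$$\|\hat\beta-\beta_0\|_\Gamma=O_p(LR_n),\qquad\|\hat\beta-\beta_0\|=O_p\{(LR_n)^{r/a}\}.$$

On clean data, (9) with $j=N$ gives the usual rate with no logarithm. The next theorem shows that both rates in Theorem 1 are optimal, up to logarithms, for each individual budget.

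**Theorem 2** *Let $X$ be Gaussian and satisfy (A2) and (A4). For $n\ge n_0$, every budget and every estimator $\tilde\beta$, which may depend on $\Gamma$ and on the budget,*
$$\sup P\big(\|\tilde\beta-\beta_0\|_\Gamma\ge cL^{-s-7/2}R_n\big)\ge\frac13,\qquad\sup P\big(\|\tilde\beta-\beta_0\|\ge cL^{-s-7/2}R_n^{r/a}\big)\ge\frac13 .$$
*The suprema are over $\beta_0\in\mathcal B$, centered normal errors with variance in $[1/2,1]$, and adversaries respecting the budget.*

The adversary in the proof leaves no visible outliers. It starts from curves that are independent of the responses and makes short local changes. The result is, asymptotically in total variation, a clean Gaussian sample with a nonzero slope. That slope may live on an interval much longer than any of the changes, because different curves are changed at different places.

We turn to the convex estimator.

**Theorem 3** *Under the conditions of Theorem 1, with probability at least $1-\eta$ and simultaneously for all corruptions,*
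$$\|\check\beta-\beta_0\|_\Gamma\le C\Big[j^{-a}+L\epsilon_0+\frac{L^2}n\sum_{i=1}^n\omega(jl_i)\Big]. \tag{10}$$
*In particular, $\|\check\beta-\beta_0\|_\Gamma=O_p(L^2R_n)$ for every budget with $\max_il_i\le1/J$.*

Apart from logarithms, (10) differs from (9) only for curves with $l_i>1/j$. Such a curve is charged $(jl_i)^{1/2}$ rather than one, which reflects its leverage. Section 4 shows that this difference does not affect the minimax rate when only the average length is bounded.

**Remark.** Theorems 1 and 3 extend to an unknown intercept and asymmetric errors, provided that $P(|e-\alpha|\le K)\ge1/K$ for some $\alpha$. Repair the curves first, and then use the differences between observations $2i$ and $2i-1$. The clean differences satisfy (A1)–(A3) with a larger $K$. The repair error of a difference is at most the sum of two bounds (5), so the proofs apply without change.

Both estimators use the smoothness $r$. The last theorem shows that this cannot be avoided if the contamination is unknown.

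**Theorem 4** *Let $X$ and the errors be as in Theorem 2. Put $\kappa=s+1/2$ and fix $0<\gamma<(a+\kappa)/\{\kappa(2a+1)\}$. Suppose that, on uncorrupted data, an estimator satisfies $\|\tilde\beta-\beta_0\|_\Gamma=O_p(L^pn^{-a/(2a+1)})$ for some $p$, uniformly over $\beta_0\in\mathcal B$ and the error variance. Then, at $\beta_0=0$, there is an adversary with all $l_i\le n^{-\gamma}$ and $\epsilon_0=0$ under which*
$$P\big(\|\tilde\beta-\beta_0\|_\Gamma\ge cL^{-s-7/2}n^{-\gamma a\kappa/(a+\kappa)}\big)\to1 .$$

The zero slope belongs to the Sobolev ball of every order $r'>r$. On that ball, Theorem 1 gives an error smaller by a power of $n$ under the same budget. So no estimator is rate optimal both for order $r$ on clean data and for order $r'$ on corrupted data, even up to logarithms. This covers every data-driven choice of the smoothing parameter, including generalized cross validation. Liu and Gao (2019) found a similar obstruction in pointwise density estimation under contamination.

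## 4 Rates for Specific Contamination Schemes

A natural way to limit the adversary is to require
$$\Big(\frac1n\sum_{i=1}^nl_i^q\Big)^{1/q}\le\delta, \tag{11}$$
where $0<\delta\le1$ and $0<q\le\infty$. For $q=\infty$, each curve may be corrupted on a set of length $\delta$. For $q=1$, a fraction $\delta$ of all recorded values may be corrupted and spread over the curves in any way, which is the cellwise model. Small values of $q$ favor corrupting a few curves entirely.

**Corollary 1** *Fix $q$ and let $\kappa=\min(q,s+1/2)$. Consider slopes in $\mathcal B$, distributions satisfying (A1)–(A3) with $K$ sufficiently large, and adversaries that satisfy (11) and change at most $n\epsilon_0$ responses. Up to logarithmic factors, the minimax rate in probability for the prediction error is*
$$n^{-2a/(2a+1)}+\epsilon_0^2+\delta^{2a\kappa/(a+\kappa)} .$$
*The rate for the squared estimation error is the $(r/a)$th power of this. Both rates are attained by $\hat\beta$ for every $q$, and by $\check\beta$ for $q\ge1/2$.*

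The rate has an elbow at $q=s+1/2$. Below it, the least favorable scheme corrupts a few curves on intervals as long as the finest recoverable feature of the slope. Above it, the least favorable scheme corrupts all curves on much shorter sets.

Table 1 compares three schemes. The first follows from Theorems 1 and 2 with $n\delta$ lengths equal to one and $\epsilon_0=\delta$, and agrees with the known rate for casewise contamination.

| Scheme | Added prediction error | Harmless $\delta$: $r=2$, $s=1$ | Harmless $\delta$: $r=2$, $s=2$ |
|---|---|---|---|
| Fraction $\delta$ of pairs | $\delta^2$ | $n^{-3/7}$ | $n^{-4/9}$ |
| Fraction $\delta$ of all curve values | $\delta^{2a/(a+1)}$ | $n^{-4/7}$ | $n^{-5/9}$ |
| Length $\delta$ of every curve | $\delta^{2a(2s+1)/(2a+2s+1)}$ | $n^{-3/7}$ | $n^{-13/45}$ |

Table 1: The cost of contamination, and the largest $\delta$ that preserves the uncontaminated rate, up to logarithms.

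**Remark.** We have not determined the exact logarithmic factors, or whether the optimal rate can be attained efficiently when $q<1/2$. The results assume that $s$ is known and that the curves are free of measurement error outside the corrupted sets.

## 5 Proofs

### 5.1 Proof of Proposition 1

We first prove an interpolation inequality. Let $u$ be a difference of two elements of $\mathcal C$, let $I\subset[0,1]$ be an interval, and let $0<w\le|I|$. Then
$$\sup_I|u|\le C_0\Big(w^{-1}\int_I|u|+Lw^{s-1/2}\Big). \tag{12}$$
To see this, write $u=u_1+u_2$, where $u_1$ contains the levels with $2^{-m}\ge w$. Summing geometric series gives
$$\|u_2\|_\infty\le CLw^{s-1/2},\qquad\|u_1^{(P)}\|_\infty\le CLw^{s-1/2-P}.$$
By Taylor's theorem, on any interval of length $w$ the function $u$ is within $CLw^{s-1/2}$ of a polynomial of degree less than $P$. The supremum of the absolute value of such a polynomial on the interval is at most $C$ times its mean absolute value there. Every point of $I$ lies in a subinterval of $I$ of length $w$, so (12) follows.

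Let $S=\{\tilde x\ne x\}$. Fix $(m,k)$ with $m\le M$, and put $I=I_{mk}$ and $\mu_{mk}=|S\cap I|$. Let $g$ solve (4), and put $u=g-x^M$. The following inequalities hold:

- on $I\setminus S$, $|\tilde x-g|-|\tilde x-x^M|\ge|u|-2n^{-2}$;
- on $I\cap S$, $|\tilde x-g|-|\tilde x-x^M|\ge-|u|$.

Since $x^M\in\mathcal C$, the left side has a nonpositive integral over $I$. Therefore
$$\int_I|u|\le2\mu_{mk}\sup_I|u|+2n^{-2}|I|.$$
If $0<4C_0\mu_{mk}\le|I|$, apply (12) with $w=4C_0\mu_{mk}$ to get
$$\int_I|u|\le CL\mu_{mk}^{s+1/2}+4n^{-2}|I|.$$
This also holds if $\mu_{mk}=0$. Moreover, $|\hat x_{mk}-x_{mk}|\le C2^{m/2}\int_I|u|$. If instead $4C_0\mu_{mk}>|I|$, we use the trivial bound $|\hat x_{mk}-x_{mk}|\le2L2^{-ms}$. In all cases,
$$|\hat x_{mk}-x_{mk}|\le CL2^{-ms}\min(1,2^m\mu_{mk})^{s+1/2}+Cn^{-2}2^{-m/2}. \tag{13}$$

Thus $\hat x-x=z+z'$, where the coefficients of $z$ are bounded by the first term of (13) and $\|z'\|\le Cn^{-2}\sqrt{M+1}$. The remainder $x^M-x$ is included in $z'$. Since $\|v\|\le j^s\|v\|_{(j)}$ and $j^s\le\sqrt n$, we have $|\langle z',v\rangle|\le Cn^{-1}\|v\|_{(j)}$.

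Bounded overlap gives $\sum_k\mu_{mk}\le Cl$. With $t_m=2^m/j$, it follows that
$$\sum_k\min(1,2^m\mu_{mk})^{2s+1}\le C\omega(2^ml)^2\le C\omega(jl)^2\max(t_m,t_m^{2s+1}).$$
By the Cauchy–Schwarz inequality,
$$\langle z,v\rangle^2\le CL^2\omega(jl)^2\,\|v\|_{(j)}^2\sum_m\frac{\max(t_m,t_m^{2s+1})}{1+t_m^{2a}} .$$
The series is bounded uniformly in $j$, because $2a>2s+1$. This proves (5). ∎

### 5.2 A lemma on the clean sample

Let $V_j=\{v:\|v\|_{(j)}\le3\}$. This set contains $\mathcal B$ and all differences of elements of $\mathcal B$. It also contains $(b'-b)/\|b'-b\|_{-s}$ whenever $b,b'\in\mathcal B$ and $\|b'-b\|_{-s}\ge j^{-a}$. For $1\le j\le N$ we have
$$n^{-1/2}\le\sqrt{j/n}\le N^{-a}\le j^{-a}.$$
Let $P_n$ be the empirical measure of the clean pairs $(x_i,e_i)$, and let $P$ now denote their law.

**Lemma 1** *Assume (A1)–(A3).*

*(i) With probability tending to one, all of $x_1,\dots,x_n$ are regular.*

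*(ii) If $f(t,e)$ is 2-Lipschitz in $t$ and $|f(0,e)|\le1$, then*
$$E\sup_{v\in V_j}|(P_n-P)f(\langle X,v\rangle,e)|\le C\sqrt{j/n}.$$
*If $f_1,f_2$ are such functions and are bounded by one, the same bound holds for $f_1(\langle X,v_1\rangle,e)f_2(\langle X,v_2\rangle,e)$, with the supremum over $v_1,v_2\in V_j$.*

*(iii) If $\|v\|_{-s}=1$, then $P(|\langle X,v\rangle|\ge c)\ge c$.*

*Proof.* (i) By (A2) and (A3), $P(|X_{mk}|>t2^{-ms})\le2e^{-ct^2}$. Take $t=L$ for $m\le M$ and $t=m$ for $m>M$. Since $M$ is of order $L$, the sum of these probabilities over $i$, $m$ and $k$ tends to zero. Outside the union of these events, $x_i^M\in\mathcal C$, and for large $n$
$$\|x_i-x_i^M\|_\infty\le C\sum_{m>M}m2^{-m(s-1/2)}\le n^{-2}.$$

(ii) Let $\sigma_i$ be independent random signs. By the Cauchy–Schwarz inequality and (A2),
$$E\sup_{v\in V_j}\Big|\frac1n\sum_i\sigma_i\langle x_i,v\rangle\Big|\le\frac3{\sqrt n}\Big(\sum_{m,k}\frac{2^{2ms}EX_{mk}^2}{1+(2^m/j)^{2a}}\Big)^{1/2}\le C\sqrt{j/n}.$$
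The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\le2E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|$$
for bounded $\mathcal T\subset\mathbb R^n$ and 1-Lipschitz functions $\phi_i$ that vanish at zero. Symmetrization and contraction give the first claim; the term $f(0,e)$ contributes $O(n^{-1/2})$. For products, write $4f_1f_2=(f_1+f_2)^2-(f_1-f_2)^2$ and contract once more, using that the square is Lipschitz on $[-2,2]$.

(iii) This follows from the Paley–Zygmund inequality, (A2) and (A3). ∎

### 5.3 Proof of Theorem 1

Let $T^0(b,b')$ be the statistic (6) computed from the clean pairs $(x_i,y_i)$. By Lemma 1 and Markov's inequality, the following holds with probability at least $1-\eta$. All curves are regular, and
$$|T^0(b,b')-ET^0(b,b')|\le Cj^{-a}$$
for all $b,b'\in\mathcal B$ with $\|b'-b\|_{-s}\ge j^{-a}$. This event depends only on the clean sample, and we work on it.

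Choose $b\in\mathcal A$ with $\|b-\beta_0\|_{-s}\le n^{-1}$. Let $b'\in\mathcal A$ satisfy $d=\|b'-b\|_{-s}\ge j^{-a}$, and note that $d\le2$. Put $v=(b'-b)/d$ and $W=\langle X,v\rangle$.

By (A1), the function $G(u)=E\psi(e-u)$ is odd, decreasing and 1-Lipschitz, and $G'\le-c$ on $[-1,1]$. Hence $G(dW/2)\psi(W)\le0$ always, and this product is at most $-cd$ on the event in Lemma 1(iii). Therefore
$$ET^0(b,b')=E\big[G(\langle X,b-\beta_0\rangle+dW/2)\,\psi(W)\big]\le Cn^{-1}-cd .$$

Both $(b+b')/2$ and $v$ lie in $V_j$, and $\psi$ is Lipschitz and bounded by one. By Proposition 1, the $i$th summands of $T$ and $T^0$ differ by at most
$$2\cdot\mathbf 1\{\tilde y_i\ne y_i\}+C\min\{1,L(jl_i)^{s+1/2}\}+Cn^{-1}.$$
Let $B$ be the quantity in square brackets in (9). We have shown that $T(b,b')\le CB-cd$. It follows that $D(b)\le CB$.

If $\hat\beta\ne b$, one of $T(b,\hat\beta)$ and $T(\hat\beta,b)$ is nonnegative. Thus
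$$\|\hat\beta-b\|_{-s}\le\max\{D(b),D(\hat\beta)\}=D(b)\le CB,$$
and (9) follows from (A2).

Given a budget, take $j=\min(J,N)$. Then $\epsilon(j)\le J^{-a}$, so $B\le CLR_n$. The bound in $\mathcal L_2$ follows from Hölder's inequality
$$\|u\|\le\|u\|_{-s}^{r/a}\|u\|_r^{s/a}, \tag{14}$$
because $\|\hat\beta-\beta_0\|_r\le2$. ∎

### 5.4 Proof of Theorem 2

We begin with a localized alternative. Fix a nonzero, infinitely differentiable $g$ supported in $(-1/4,1/4)$. For $j\ge1$ and $0<\theta\le c_1j^{-a}$, let
$$h(t)=\theta j^{1/2-s}g\{j(t-1/2)\}.$$
By scaling, $\|h\|_t\le C\theta j^{t-s}$ for $0\le t\le r+2s$, and $\|h\|_s\ge c\theta$.

Let $\beta_1$ be the solution of $\Gamma\beta_1=h$ given by (A4). Then $\|\beta_1\|_r\le C\theta j^a$. By (A2), the norm $\|\beta_1\|_\Gamma=\sup_v\langle h,v\rangle/\|v\|_\Gamma$ is of the order of $\|h\|_s$. Also $\|\beta_1\|_\Gamma^2=\langle\beta_1,h\rangle\le\|\beta_1\|\,\|h\|$. So, for small $c_1$,
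$$\beta_1\in\mathcal B,\qquad c\theta\le\|\beta_1\|_\Gamma\le C\theta\le\tfrac12,\qquad\|\beta_1\|\ge c\theta j^s. \tag{15}$$

**Lemma 2** *Suppose that $J^{-a}\ge n^{-1/2}$. Define $\beta_1$ with $j=J$ and $\theta=c_2J^{-a}L^{-s-7/2}$, where $c_2$ is small. Start from a sample with slope zero and $N(0,1)$ errors. There is an adversary that respects the budget, changes no response, and reports a sample whose law is within $o(1)$, in total variation, of the law of a clean sample with slope $\beta_1$ and $N(0,1-\|\beta_1\|_\Gamma^2)$ errors. The $o(1)$ is uniform over budgets.*

*Proof.* *Step 1: choice of one length.* Order the budget so that $l_1\ge\dots\ge l_n$. Let $i_0$ maximize $i\min(1,Jl_i)^{s+1/2}$, and put $p=i_0/n$ and $l=l_{i_0}$. Since $\sum_{i\le n}1/i\le2L$,
$$n^{-1/2}\le J^{-a}=\epsilon(J)\le2Lp\min(1,Jl)^{s+1/2}. \tag{16}$$
The budget allows any $np$ curves to be changed, each on a set of measure $l$. By (16), $np\ge\sqrt n/(2L)$.

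*Step 2: reduction to a shift.* Let $(X,Y)$ follow the model with slope zero. Generate
$$Y'=\langle X,\beta_1\rangle+(1-\|\beta_1\|_\Gamma^2)^{1/2}\xi,$$
where $\xi$ is an independent standard normal variable. Then $(X,Y')$ has the target law, and $Y$ is an independent copy of $Y'$.

Given $(Y,Y')$, the curve $X$ is Gaussian with mean $Y'h$ and covariance $\Gamma_1=\Gamma-h\otimes h$. If we convert it into a Gaussian curve $X'$ with mean $Yh$ and covariance $\Gamma_1$, then $(X',Y)$ has the target law.

We have $\langle v,\Gamma_1v\rangle\ge(1-\|\beta_1\|_\Gamma^2)\|v\|_\Gamma^2$. By (A2) and (15), the Cameron–Martin norm $|\cdot|$ of $\Gamma_1$ therefore satisfies $|u|\le C\|u\|_s$.

*Step 3: splitting the shift.* Put $w=\min(l,1/J)/(2L)$. Take a smooth $\chi$ supported in $(-1,1)$ whose integer translates sum to one, and let $h_\nu(t)=h(t)\chi(t/w-\nu)$. Then $h=\sum_\nu h_\nu$, and each $h_\nu$ is supported on an interval of length $2w$. The number of nonzero terms is $Q\le C/(Jw)$, which is at most $CL^2\sqrt n$ by (16).

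The $k$th derivative of $h_\nu$ is bounded by $C\theta J^{1/2-s}w^{-k}$. Interpolation between integer orders gives $\|h_\nu\|_s\le C\theta(Jw)^{1/2-s}$. By (16) and the choice of $\theta$, for small $c_2$,
$$\sum_\nu|h_\nu|\le C\theta(Jw)^{-s-1/2}\le\frac p{2L^2}. \tag{17}$$

*Step 4: one local move.* Let $U$ be Gaussian with mean $\mu$ and covariance $\Gamma_1$, and let $0<\alpha=|u|<\infty$. We can write
$$U=\mu+Zu/\alpha+U^\perp,$$
where $Z$ is standard normal and independent of $U^\perp$ (Bogachev, 1998, Chapter 2). Let $\phi$ be the standard normal density, and let $V$ be an independent uniform variable on $[0,1]$. Keep $Z$ unless
$$V\le\{1-\phi(Z-\alpha)/\phi(Z)\}_+ .$$
In that case, replace $Z$ by an independent draw from the density proportional to $\{\phi(\cdot-\alpha)-\phi\}_+$. This is the maximal coupling of $N(0,1)$ and $N(\alpha,1)$.

The resulting curve has the law of $U+u$, and it differs from $U$ by a multiple of $u$. Since $\phi(Z-\alpha)/\phi(Z)=e^{\alpha Z-\alpha^2/2}$, a change occurs only if $V\le\alpha(|Z|+1)$.

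*Step 5: counting the moves.* Conditionally on $(Y,Y')$, apply Step 4 successively with $u=(Y-Y')h_\nu$, using independent uniform variables $V_\nu$. The final curve has exactly the law required in Step 2. Do this independently for all $n$ pairs.

Each of the variables $Z_\nu$ that arise is standard normal. So, with probability at least $1-Cn(Q+1)e^{-L^2/8}$, all pairs satisfy $|Y-Y'|\le L$ and $|Z_\nu|+1\le L$ for every $\nu$. On this event, a curve is changed only at steps in the set
$$\mathcal N=\{\nu:\ V_\nu\le L^2|h_\nu|\}.$$
These sets are independent across pairs. By (17) and a union bound over subsets,
$$P(\mathcal N\ne\emptyset)\le p/2,\qquad P(\#\mathcal N>L)\le1/\lceil L\rceil!=o(n^{-1}).$$
Since $np\to\infty$, with probability tending to one at most $np$ curves are changed, each on a set of measure at most $2wL\le l$.

The adversary reports the modified sample when this is so, and the original sample otherwise. The lemma follows. ∎

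To prove Theorem 2, we consider which of the three terms in (8) is largest. The largest term is at least $R_n/3$ and at least $n^{-1/2}$.

*The largest term is $J^{-a}$.* By Lemma 2, any test between the slopes $0$ and $\beta_1$ errs with probability at least $1/2-o(1)$ under one of the two. By (15), the slopes are separated by $cL^{-s-7/2}J^{-a}$ in $\|\cdot\|_\Gamma$ and by $cL^{-s-7/2}J^{-r}$ in $\|\cdot\|$. Both bounds follow.

*The largest term is $\epsilon_0$.* Use (15) with $j=\epsilon_0^{-1/a}$ and $\theta=c\epsilon_0$, where $c$ is so small that $\|\beta_1\|_\Gamma\le\epsilon_0/2$. Given $X$, couple $N(0,1)$ and $N(\langle X,\beta_1\rangle,1)$ maximally. Each response is changed with probability at most $E|\langle X,\beta_1\rangle|\le\epsilon_0/2$. Since $n\epsilon_0\ge\sqrt n$, the budget is respected with probability tending to one. The same testing argument applies, with separations $c\epsilon_0$ and $c\epsilon_0^{r/a}$.

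*The largest term is $N^{-a}$.* No adversary is needed, and the argument is standard. Choose a level $m$ with $2^m$ of order $N$, and consider the slopes
$$c_3\,2^{-m(r+1/2)}\sum_k\tau_k\varphi_{mk},\qquad\tau_k\in\{0,1\}.$$
They lie in $\mathcal B$ when $c_3$ is small. By the Varshamov–Gilbert bound, at least $e^{cN}$ of them differ pairwise in at least one eighth of the coordinates. These are separated by $cc_3N^{-a}$ in $\|\cdot\|_\Gamma$ and by $cc_3N^{-r}$ in $\|\cdot\|$. With $N(0,1)$ errors, the pairwise Kullback–Leibler divergences of the samples are at most $Cc_3^2nN^{-2a}=Cc_3^2N$. For small $c_3$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives both bounds. ∎

### 5.5 Proof of Theorem 3

We apply Lemma 1(ii) to the three functions
$$\psi(e)t,\qquad\mathbf 1\{|e|\le K\}\min(t^2,1),\qquad(|t|-L)_+ .$$
The first has mean zero by (A1). When $\|v\|_{-s}=1$, the mean of the second is at least $c$, by (A1) and Lemma 1(iii). For $v\in V_j$, the mean of the third is at most $Ce^{-cL^2}$, by (A2) and (A3).

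Hence the following holds with probability at least $1-\eta$. All curves are regular and, for every $v\in V_j$ with $\|v\|_{-s}=1$, the variables $W_i=\langle x_i,v\rangle$ satisfy
$$\frac1n\sum_i\psi(e_i)W_i\le Cj^{-a},\qquad\frac1n\sum_i\mathbf 1\{|e_i|\le K\}\min(W_i^2,1)\ge c,\qquad\frac1n\sum_i(|W_i|-L)_+\le Cj^{-a}. \tag{18}$$
The first sum is the score of the pseudo data used by Shin and Lee (2016).

Let $d=\|\check\beta-\beta_0\|_{-s}\le2$. We may assume that $d\ge j^{-a}$, so that $v=(\check\beta-\beta_0)/d$ lies in $V_j$. Put
$$\tilde r_i=\tilde y_i-\langle\hat x_i,\check\beta\rangle,\qquad r_i=y_i-\langle x_i,\check\beta\rangle=e_i-dW_i .$$
The derivative of the criterion (7) at $\check\beta$, in the direction of $\beta_0$, is nonnegative. Therefore
$$0\le\frac1n\sum_i\psi(\tilde r_i)\langle\hat x_i,v\rangle\le\frac1n\sum_i\psi(r_i)W_i+\frac1n\sum_i|\psi(\tilde r_i)-\psi(r_i)|\,|W_i|+\frac1n\sum_i|\langle\hat x_i-x_i,v\rangle|. \tag{19}$$

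We bound the three terms on the right. Since $\psi'$ is positive and continuous and $d\le2$,
$$\{\psi(e_i)-\psi(e_i-dW_i)\}W_i\ge cd\,\mathbf 1\{|e_i|\le K\}\min(W_i^2,1).$$
By (18), the first term is at most $Cj^{-a}-cd$.

For the second term, use $|W_i|\le L+(|W_i|-L)_+$ together with
$$|\psi(\tilde r_i)-\psi(r_i)|\le\min\big[2,\ 2\cdot\mathbf 1\{\tilde y_i\ne y_i\}+|\langle\hat x_i-x_i,\check\beta\rangle|\big].$$
By Proposition 1 and (18), this term is at most
$$2L\epsilon_0+\frac{CL^2}n\sum_i\omega(jl_i)+Cj^{-a}.$$
By Proposition 1, the third term is at most $CLn^{-1}\sum_i\omega(jl_i)+Cn^{-1}$.

Substituting these bounds in (19) and using (A2) gives (10). Finally, suppose that $\max_il_i\le1/J$, and take $j=\min(J,N)$. Then $n^{-1}\sum_i\omega(jl_i)\le\epsilon(j)\le J^{-a}$, which gives the last claim. ∎

### 5.6 Proof of Theorem 4

For the budget $l_i=n^{-\gamma}$ we have $J^{-a}=n^{-\gamma a\kappa/(a+\kappa)}$. By the condition on $\gamma$, this exceeds $n^{-a/(2a+1)}$ by a power of $n$.

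Take $\beta_1$ from Lemma 2. On a clean sample with slope $\beta_1$, the hypothesis and (15) give $\|\tilde\beta-\beta_1\|_\Gamma\le\|\beta_1\|_\Gamma/2$ with probability tending to one. By Lemma 2, the same holds for the corrupted sample with slope zero. On that event,
$$\|\tilde\beta\|_\Gamma\ge\|\beta_1\|_\Gamma/2\ge cL^{-s-7/2}J^{-a}.\qquad∎$$

### 5.7 Proof of Corollary 1

Let $j_0=\delta^{-\kappa/(a+\kappa)}$, so that $(j_0\delta)^\kappa=j_0^{-a}$. Take $j=\min(j_0,N)$. Since $\kappa\le q$, Jensen's inequality and (11) give
$$\frac1n\sum_i(jl_i)^\kappa\le j_0^{-a}.$$
We have $\min(1,u)^{s+1/2}\le u^\kappa$ for all $u\geq0$. When $q\ge1/2$ we also have $\omega(u)\le u^\kappa$. The upper bounds now follow from (9), (10) and (14). Because (9) and (10) hold simultaneously for all corruptions, the lengths may depend on the sample.

For the lower bounds, apply Theorem 2 to a Gaussian process that is diagonal in the wavelet basis, with one of the following budgets.

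- If $q\ge s+1/2$, let every length be $\delta$. Then $J=j_0$.
- If $q<s+1/2$, let $\lfloor nj_0^{-a}\rfloor$ lengths be $1/j_0$ and let the others be zero. Then $J^{-a}\ge j_0^{-a}-n^{-1}$.

Both budgets satisfy (11), and the result follows. ∎
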